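# Quantum Caging before Jamming: A First-Order Transition in the Hard-Wall Perceptron at Large Negative Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this Letter we ask whether zero-point motion alone can cage the particle of the hard-wall quantum perceptron, at densities where the classical particle is not caged. We prove that it can when the margin $\sigma$ is large and negative, the limit $N\to\infty$ being taken first. The ground state collapses into a single cage through a first-order transition at $\alpha\,\Phi(\sigma)\simeq1/(8\ln\ln|\sigma|)$, where $\alpha$ is the constraint density and $\Phi$ is the Gaussian distribution function. Just above this density the quantum Edwards–Anderson parameter tends to $1$ as $\sigma\to-\infty$, while the classical one tends to $0$. To leading order in this limit, we determine the energy and the cage size from the transition up to any fixed fraction of the jamming density. We also prove that the spectral gap becomes exponentially small in $N$ when the transition is crossed by varying $\sigma$.

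*Introduction.—* The spherical perceptron is a constraint satisfaction problem with continuous variables. At negative margin its space of solutions is not convex, and it serves as a mean-field model for the glass and jamming transitions of hard spheres [1,2]. For large negative margin, its jamming density is known rigorously to leading order [3].

Its quantum version was studied semiclassically, with soft walls, by Franz, Maimbourg, Parisi and Scardicchio [4]. Artiaco, Balducci, Parisi and Scardicchio [5] treated hard walls at zero margin by solving the replica-symmetric equations numerically. They found that quantum mechanics increases the Edwards–Anderson parameter and changes its exponent at jamming. They left negative margins open, naming tunneling and Anderson localization as competing possibilities. For hard spheres, mode-coupling [6] and replica [7] calculations indicate that quantum fluctuations can favor the glass.

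Here we examine a specific mechanism, which goes back to Lifshitz [8,9]. A classical hard-wall measure weighs each region by its volume, so it ignores cavities of negligible total volume. A ground state minimizes energy, and one sufficiently wide cavity can capture all of it. Transitions of this kind are known for scaled Poissonian potentials in fixed dimension [10], for the quantum random energy model [11,12] and for the quantum random subcube model [13]. In the perceptron the cavities arise from the geometry of the constraints, and their size has to be computed. We carry out this computation at large negative margin, without replicas, and locate the transition with its sharp constant.

*Model.—* We use the model of Ref. [5], with $\hbar$ and the mass equal to one. The position $\boldsymbol X\in\mathbb R^N$ obeys $\boldsymbol X^2=N$. It is restricted to the set $\mathcal W$ on which

$$h_\mu(\boldsymbol X)=\frac{\boldsymbol\xi^\mu\cdot\boldsymbol X}{\sqrt N}-\sigma>0,\qquad \mu=1,\dots,M=\lfloor\alpha N\rfloor, \tag{1}$$

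where the $\boldsymbol\xi^\mu$ are independent standard Gaussian vectors. The Hamiltonian is $-\frac12\Delta$ on $\mathcal W$ with Dirichlet conditions, and its eigenvalues are $E_0\le E_1\le\cdots$.

Let $\psi$ be a real normalized ground state, chosen measurably in case of degeneracy, and let $\langle\cdot\rangle$ be the average with weight $\psi^2$. We study

$$u=E_0/N,\qquad q=|\langle\boldsymbol X\rangle|^2/N. \tag{2}$$

The classical parameter $q_{\rm cl}$ is defined in the same way from the uniform measure on $\mathcal W$.

We write

$$k=-\sigma,\qquad L=\ln k,\qquad \ell=\ln\ln k,\qquad p=\Phi(\sigma),\qquad a=\alpha p .$$

A random point of the sphere violates about $aN$ constraints. As $k\to\infty$, jamming occurs at $a\simeq L$, and linear programming finds solutions up to $a\simeq1$ [3]. "With high probability" (w.h.p.) always refers to $N\to\infty$ at fixed $k$ and $a$.

*Methods.—* Two trial states bound the energy from above. One is a Jastrow product. The other is a deformed Gaussian, centered at a point that satisfies the constraints with room to spare.

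For the lower bound, we define cavities as the places from which a Brownian path survives unusually well. A high-moment estimate limits the width of all cavities at once. We then show that the cost of avoiding obstacles and the cost of confinement add up. This produces an energy barrier around each cavity and makes the transition discontinuous.

To exclude resonances between distant cavities, we use the fact that Möbius transformations of the sphere map obstacles to obstacles. It implies that the disorder already contains a weak random field, which selects one cage. Complete proofs are in the Supplementary Material.

*Results.—* With $\ln_+a=\max(\ln a,0)$, define

$$a_*=\frac1{8\ell},\qquad D=2\left(\sqrt\ell-\sqrt{\ln_+a}\right)^2. \tag{3}$$

In the three theorems below, $\varepsilon\in(0,1/10)$ is arbitrary, $k\ge k_0(\varepsilon)$ is fixed, and

$$\varepsilon a_*\le a\le(1-\varepsilon)L. \tag{4}$$

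**Theorem 1 (energy).** *With high probability,*

$$1-\varepsilon\le\frac{u}{k^2\min\{a/2,\;1/(8D)\}}\le1+\varepsilon. \tag{5}$$

*The same holds for the internal energy per degree of freedom at any fixed temperature $T$, with $k_0$ depending also on $T$.*

The two branches cross at $a_*$. The first is the sum of the energy shifts caused by the obstacles one at a time. The second is the zero-point energy of a cage with $1-q=D/k^2$.

To describe the state, consider the observable

$$Q=\frac{k^2}{D}\,\frac{|\boldsymbol X-\langle\boldsymbol X\rangle|^2}{N},\qquad\langle Q\rangle=\frac{k^2(1-q)}{D}. \tag{6}$$

Call a set *negligible* if its ground-state weight tends to zero in probability as $N\to\infty$.

**Theorem 2 (first-order caging).**

1. *At every density in (4), the set where $Q\notin[1-\varepsilon,1+\varepsilon]\cup[1/\varepsilon,\infty)$ is negligible.*
2. *If $a\le(1-\varepsilon)a_*$, the set where $Q<1/\varepsilon$ is negligible.*
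3. *If $a\ge(1+\varepsilon)a_*$, the set where $|Q-1|>\varepsilon$ is negligible.*

This is the sense in which the transition is first order: intermediate sizes are forbidden even inside the transition window.

Since $Q$ is bounded independently of $N$, the caged phase satisfies, to leading order as $k\to\infty$,

$$1-q\simeq D/k^2,\qquad 8u(1-q)\simeq1. \tag{7}$$

It therefore saturates the uncertainty relation. By contrast, $q_{\rm cl}\le4a$ w.h.p. for $a\le1/300$ (Lemma 1). Throughout $(1+\varepsilon)a_*\le a\ll1$ we thus have $q\to1$ and $q_{\rm cl}\to0$. The inequality $q>q_{\rm cl}$, observed at zero margin in Ref. [5], here takes its most extreme form.

When $a/L=x\in(0,1)$ is held fixed, Eqs. (5) and (7) become

$$u\simeq\frac{k^2\ell}{4\ln^2x},\qquad1-q\simeq\frac{\ln^2x}{2k^2\ell}. \tag{8}$$

The cage closes quadratically as $x\to1$, as in the zero-margin simulations of Ref. [5]. Since $k\to\infty$ precedes $x\to1$, Eq. (8) does not determine the jamming exponent at fixed $\sigma$.

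**Theorem 3 (gap).** *Let $\alpha=a_*/\Phi(-k)$, and vary the margin while keeping the vectors $\boldsymbol\xi^\mu$ fixed. There is $c(k,\varepsilon)>0$ such that, with high probability,*

$$\min_{|\sigma+k|\le\varepsilon/k}\big(E_1(\sigma)-E_0(\sigma)\big)\le e^{-c(k,\varepsilon)N}. \tag{9}$$

Inflating the obstacles adiabatically therefore meets an exponentially small gap at a vanishing fraction of the density that linear programming reaches.

*Conclusions.—* At large negative margin, zero-point motion cages the perceptron long before jamming, at a density where the classical overlap is still close to zero. The caging is discontinuous and closes the gap exponentially.

Our results are asymptotic in $\ln\ln|\sigma|$ and give no numerical estimate at moderate margins. They place the transition in a window whose relative width vanishes as $\sigma\to-\infty$. Below the transition we prove that the state is much wider than the cage. We expect $q$ to be small there, but have not proved it. It would be interesting to know where the first-order line ends as $\sigma$ increases, and whether quantum hard spheres in high dimension have a similar transition.

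---

# Supplementary Material

## Conventions and quoted results

The variable $z=-k\boldsymbol X/\sqrt N$ lives on the sphere $\mathbb S$ of radius $k$. We use the uniform probability measure on $\mathbb S$ and Euclidean distances. Put

$$y_\mu(z)=kh_\mu=k^2-\xi^\mu\cdot z,\qquad\mathcal E(\phi)=\frac{\int|\nabla\phi|^2}{2N^2\int\phi^2}.$$

Then $\mathcal E_0=u/k^2$ is the minimum of $\mathcal E$ over $H^1_0(\mathcal W)$.

Given $\varepsilon$, we choose $\eta\ll\varepsilon$ and set $\theta=\eta^3$. We then take $k$ large, and finally $N$ large. The constants $C,c$ are absolute, while $C',c'$ may depend on $\varepsilon$ and $\eta$. A term $o(1)$ vanishes as $N\to\infty$ and then $k\to\infty$, uniformly over (4). W.h.p., $|\xi^\mu|^2/N\to1$ uniformly in $\mu$.

We write $\bar\Phi=1-\Phi$. For fixed $z$, Gaussian tail estimates give

$$\mathbb P(y_\mu(z)\le y)=(1+o(1))pe^y\quad(|y|\le L^5),\qquad\mathbb P(y_\mu(z)\le y)\le Cpe^y\quad(y\ge0). \tag{S1}$$

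Set $\tau=\sqrt{2\ell}$ and $d=\sqrt D$. We have $\varepsilon^2/(2\ell)\le D\le2\ell$. For $a\ge1$,

$$\tau-d=\sqrt{2\ln a},\qquad\tau d-d^2/2=\ln(L/a)\ge\varepsilon, \tag{S2}$$

and $aD\to\infty$ uniformly. Hence $a/2\le1/(8D)$ exactly when $a\le a_*$.

Besides textbook facts, we use two results.

* **Satisfiability** [3]. For each $\delta>0$ and all sufficiently large $k$, if $\alpha\bar\Phi(k)\le(1-\delta)\ln k$, then w.h.p. there is a unit vector $x$ with $\xi^\mu\cdot x\le k$ for all $\mu$.
* **Gaussian correlation inequality** [14]. A centered Gaussian measure $\gamma$ satisfies $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for closed symmetric convex sets $A,B$.

## The Jastrow trial state

We first bound the norm of the trial state, adapting Talagrand's method of adding one constraint at a time [15].

**Lemma 1.** *Fix $K,Y\ge1$. Let $G:\mathbb R\to[0,1]$ equal $1$ on $[Y,\infty)$, with $\mathbb E[1-G(y_\mu)]\le Kp$. If $Ka\le1/300$ and $k$ is large, then w.h.p.*

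$$\int\prod_\mu G(y_\mu)\ge e^{-2KaN}.$$

*In particular, $q_{\rm cl}\le4a$ w.h.p. when $a\le1/300$.*

*Proof.* Insert the factors one at a time, and stop if the integral falls below $e^{-N/100}$. Before stopping, the current normalized measure $\nu$ has density at most $e^{N/100}$. The next factor multiplies the integral by $1-\Theta$, where

$$\Theta=\nu(1-G(y_\mu))\le\nu(y_\mu<Y).$$

Expectations below are conditional on the earlier constraints. We have $\mathbb E\Theta\le Kp$.

A cap $\{z:z\cdot z'>k^2/4\}$ has measure at most $e^{-N/32}$, hence $\nu$-measure at most $e^{-N/50}$. Apply Slepian's inequality to $n$ independent samples of $\nu$, comparing with Gaussians of mutual correlation $1/4$. This gives

$$\mathbb E\Theta^n\le\mathbb E\Theta_*^n+n^2e^{-N/50},\qquad\Theta_*=\bar\Phi\big((2k'-g)/\sqrt3\big),$$

where $k'=k-Y/k$ and $g$ is standard Gaussian.

Since $1-\Theta_*\ge\bar\Phi(g/\sqrt3)$, we have $\mathbb E(1-\Theta_*)^{-2}\le C$. Thus $\mathbb E\Theta_*^n\le C/n^2$, and

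$$\mathbb P(\Theta>1-1/N)\le4\,\mathbb E\Theta^N\le C/N^2 .$$

W.h.p. this event occurs at none of the $M$ steps.

The mean of four of the correlated Gaussians has variance $7/16$, so $\mathbb E\Theta_*^4\le e^{-8k'^2/7}$. By Cauchy–Schwarz,

$$\sum_{n\ge2}\mathbb E\Theta_*^n=\mathbb E\frac{\Theta_*^2}{1-\Theta_*}\le Ce^{-4k'^2/7}=o(p).$$

Now expand $-\ln(1-\Theta)\,\mathbf 1_{\Theta\le1-1/N}$ in powers of $\Theta$. The terms with $n>N^2$ total at most $e^{-N}$. This variable therefore has conditional mean at most $(K+o(1))p$, and it lies in $[0,\ln N]$. By Azuma's inequality, the sum over all steps is w.h.p. at most $2KaN<N/100$. The process never stops, and the bound follows.

Finally take $G=\mathbf 1_{y>0}$ and $K=Y=1$. On the unit sphere $\int e^{b\cdot x}\le e^{|b|^2/2N}$. Choose $b$ to be $N$ times the classical mean of $x$. Jensen's inequality gives $Nq_{\rm cl}\le2aN+Nq_{\rm cl}/2$. ∎

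**Lemma 2.** *If $a\le1/\ell$, then w.h.p. $\mathcal E_0\le(1+C\eta)a/2$.*

*Proof.* Take $Y=Y(\eta)$ large. Let $F=0$ on $(-\infty,0]$, $F=1$ on $[Y,\infty)$, and

$$F(y)=\frac{1-e^{-y}-ye^{-Y}}{1-(1+Y)e^{-Y}}\qquad(0\le y\le Y).$$

Then $F'(Y)=0$, and $1-F\le F'\le2e^{-y}$ on $(0,Y)$. By (S1), $\mathbb E[1-F(y_\mu)^2]\le5Yp$. Lemma 1 shows that $\phi=\prod_\mu F(y_\mu)$ satisfies $\int\phi^2\ge e^{-10YaN}$ w.h.p.

Write $w_\mu=F'(y_\mu)/F(y_\mu)$, and let $\xi^\mu_\perp$ be the part of $\xi^\mu$ orthogonal to $z$. Where $0<y_\mu<Y$,

$$-\Delta F(y_\mu)=-|\xi^\mu_\perp|^2F''-(N-1)(1-y_\mu/k^2)F'\le(1+\eta)Ne^{-Y}.$$

Also $1/F\le1+w_\mu\le1+\eta+w_\mu^2/\eta$, and we may assume $2e^{-Y}\le\eta^2$. Put $n_Y=\#\{\mu:y_\mu<Y\}$. Integration by parts gives

$$2\int|\nabla\phi|^2=-\int_{\mathcal W}\phi^2\Delta\ln\phi\le N\int_{\mathcal W}\phi^2\Big[(1+3\eta)e^{-Y}n_Y+(1+2\eta)\sum_\mu w_\mu^2\Big]. \tag{S3}$$

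Call $z\in\mathcal W$ bad if

$$n_Y>(1+\eta)ae^YN\qquad\text{or}\qquad|\nabla\ln\phi|^2<(1-\eta)N\sum_\mu w_\mu^2 .$$

At fixed $z$, the count $n_Y$ is binomial. Given all the $y_\mu(z)$, the variable $|\nabla\ln\phi|^2$ is $\sum w_\mu^2$ times a $\chi^2_{N-1}$ variable. Hence $z$ is bad with probability at most

$$e^{-c\eta^2ae^YN}+e^{-c\eta^2N}\le2e^{-20YaN},$$

provided that $Y$, and then $k$, is large. By Markov's inequality the bad set has measure at most $e^{-15YaN}$ w.h.p.

The integrand on the right of (S3) is $O(M)$, so the bad set contributes exponentially less than $\int\phi^2$. Using the two inequalities on the remaining set, we obtain $(1-C\eta)\int|\nabla\phi|^2\le(1+C\eta)aN^2\int\phi^2$. ∎

## The caged trial state

**Lemma 3.** *W.h.p., for all $z\in\mathbb S$ and $y\ge0$,*

$$\#\{\mu:y_\mu(z)\le y\}\le CN(L+ae^y).$$

*Proof.* The case $y\ge k^2$ is trivial. Take a $1/(6k)$-net of $\mathbb S$ with at most $e^{3LN}$ points. By (S1) and the binomial Chernoff bound, the claim holds w.h.p. at all net points and all integers $y\le k^2+2$.

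For $j\ge N$, there are at most $(e\alpha)^j\le e^{k^2j}$ sets of $j$ constraints. The $j\times N$ Gaussian matrix of a given set has norm above $3k\sqrt j$ with probability at most $e^{-2k^2j}$. So w.h.p. all these norms are at most $3k\sqrt j$.

Suppose that $j\ge N$ constraints have $y_\mu(z)\le y$. Moving $z$ to the nearest net point changes these $y_\mu$ by a vector of squared length at most $j/4$. At least $3j/4$ of them are then at most $y+1$, and the bound at the net point applies. ∎

**Lemma 4.** *W.h.p. $\mathcal E_0\le(1+C\eta)/(8D)$.*

*Proof.* Adding constraints raises the energy, and $D$ is constant for $a\le1$. We may therefore assume $a\ge1$. Put

$$s=(1-\theta)\ln(L/a),\qquad R=(1-\eta)^2D.$$

By (S1), $\alpha\bar\Phi(k-s/k)\le(1-c')L$. The satisfiability theorem gives w.h.p. a point $z_0$ with $y_\mu:=y_\mu(z_0)\ge s$ for all $\mu$. In $z_0^\perp$ consider

$$\mathcal K=\{w:\ |\xi^\mu\cdot w|<(1-\theta)(y_\mu+R/2)\ \text{for all }\mu\}.$$

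Let $w\in\mathcal K$ with $\big||w|^2-R\big|\le\theta R$, and put $\lambda=(1-|w|^2/k^2)^{1/2}$. Then

$$y_\mu(\lambda z_0+w)\ge|w|^2/2+\lambda y_\mu-\xi^\mu\cdot w>0. \tag{S4}$$

Let $\gamma$ be the centered Gaussian density on $z_0^\perp$ with covariance $(R/N)I$. Let $\Gamma(\mathcal K)$ be the infimum of $\int|\nabla f|^2\gamma$ over functions that vanish outside $\mathcal K$ and satisfy $\int f^2\gamma=1$.

This number is the decay rate of the probability that the stationary Ornstein–Uhlenbeck process stays in $\mathcal K$. Staying in one slab is a symmetric convex event. Apply the Gaussian correlation inequality at finitely many times and pass to the limit. It follows that $\Gamma(\mathcal K)$ is at most the sum of the rates of the $M$ slabs.

For each slab, use a test function that falls linearly from $1$ to $0$ over the outer fraction $\theta$ of its width. This gives

$$\Gamma(\mathcal K)\le C'\frac NR\sum_\mu e^{-(1-6\theta)\kappa(y_\mu)^2/2},\qquad\kappa(y)=\frac y{\sqrt R}+\frac{\sqrt R}2 .$$

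By (S2) and $d\le\tau$,

$$\kappa(s)\ge(1-\theta)\Big[\frac{\tau-d/2}{1-\eta}+\frac{(1-\eta)d}2\Big]\ge(1-\theta)(1+\eta^2/2)\,\tau .$$

In particular $\kappa(s)/\sqrt R\ge1+\eta$. Consequently, for $j\ge0$,

$$(1-6\theta)\kappa(s+j)^2/2\ge(1+\eta^2/2)\ell+(1+\eta/2)j .$$

By Lemma 3, at most $CNLe^j$ of the $y_\mu$ lie in $[s+j,s+j+1)$. Summing over integers $j$ yields

$$\Gamma(\mathcal K)\le C'L^{-\eta^2/2}N^2/R=o(1)N^2/R.$$

Let $f$ be a minimizer. By the Gaussian logarithmic Sobolev inequality, $f^2\gamma$ has entropy $o(1)N$ relative to $\gamma$. The set $\{\,||w|^2-R|>\theta R/2\,\}$ has $\gamma$-measure at most $e^{-c'N}$. By the entropy inequality, its $f^2\gamma$-measure is $o(1)$.

Multiply $f\sqrt\gamma$ by a radial cutoff that equals $1$ off this set and vanishes for $\big||w|^2-R\big|\ge\theta R$. The resulting function $\phi$ satisfies

$$\|\phi\|=1-o(1),\qquad\|\nabla\phi\|\le(1+\theta+o(1))\frac N{2\sqrt R}.$$

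Transfer it to $\mathbb S$ by $w\mapsto\lambda z_0+w$. This does not increase gradients, and the surface element is $dw/\lambda=(1+o(1))\,dw$. By (S4), the transferred function belongs to $H^1_0(\mathcal W)$. ∎

## Geometry of the cavities

Set $\Lambda=\min\{a/2,1/D\}$. We choose a duration $b$ and a set of observation times $\mathcal T$ according to the density.

* **Dilute case, $\ln a\le\sqrt\ell$.** Here $D=(2-o(1))\ell$. Take $b=\ell^{1/3}$ and $\mathcal T=\delta\mathbb Z\cap[\sqrt b,b]$, with $\delta=\delta(\eta)$ small.
* **Dense case, $\ln a>\sqrt\ell$.** Take $b=\ell^{-5}$ and $\mathcal T=\{b\}$.

In both cases $c'\ell^{-6}\le b\Lambda\le b/D=o(1)$.

Let $B_t$ be Brownian motion in $\mathbb R^N$ with covariance $(t/N)I$, and let $\pi(w)=kw/|w|$. Define

$$S(z,v)=\mathbb P_B\big[\pi(z+vt+B_t)\in\mathcal W\text{ for all }t\in\mathcal T\big],$$

$$\mathcal B=\big\{z\in\mathbb S:\ S(z,v)\ge e^{-(1-\eta)Nb\Lambda}\text{ for some }|v|\le1/d\big\}.$$

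Put $\rho(z)=\operatorname{dist}(z,\mathcal B)$, $r=\ell^{-10}$ and $U=\{\rho<r\}\subset\mathbb S$. The *cavities* are the connected components of $U$.

We need the probability that a finite set $A$ avoids all obstacles. Let $\varphi_w$ be the standard Gaussian density centered at $w$, and define

$$V(A)=\int\max_{w\in A}\varphi_w=\mathbb E\max_{w\in A}e^{g\cdot w-|w|^2/2}.$$

This translation-invariant functional is familiar from the theory of Gaussian extremes [16].

**Lemma 5.** *(a) If a fixed set $A\subset\mathbb S$ has cardinality and diameter at most $L^2$, then*

$$\mathbb P(A\subset\mathcal W)\le e^{-(1-o(1))aNV(A)}.$$

*(b) In the dilute case, if $|w_t-w_{t'}|^2\ge(1-2\theta)|t-t'|$ for $t,t'\in\mathcal T$, then $V(\{w_t\})\ge(1-C\theta)b/2$.*

*(c) With $O(w,A)=\int\min(\varphi_w,\max_{w'\in A}\varphi_{w'})$,*

$$V(A\cup A')\ge V(A)+V(A')-\sum_{w\in A'}O(w,A).$$

*The quantity $O(w,A)$ is subadditive in $A$ and is at most $|A|e^{-\operatorname{dist}(w,A)^2/8}$. If a unit vector $e$ satisfies $e\cdot(w-w')\ge d_1+d_2$ for all $w'\in A$, it is also at most $\bar\Phi(d_1)+|A|\bar\Phi(d_2)$.*

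*Proof.* (a) Fix $z_0\in A$, and let $w_\perp$ be the part of $w$ orthogonal to $z_0$. Then

$$y_\mu(w)=\Big(1-\frac{|w-z_0|^2}{2k^2}\Big)y_\mu(z_0)+\frac{|w-z_0|^2}2-\xi^\mu\cdot w_\perp .$$

Condition on $\xi^\mu_\perp$ and apply (S1) to the independent variable $y_\mu(z_0)$. One obstacle meets $A$ with probability at least $(1-o(1))pV(\{w_\perp\})$, since exponents above $L^5/2$ contribute only $o(1)$ to $V\ge1$. Moreover $|w-z_0-w_\perp|\le L^4/k$, so $V(\{w_\perp\})=V(A)+o(1)$. Now use the independence of the obstacles.

(b) We first check that $V$ is nondecreasing in the pairwise distances. Approximate the maximum by $F(x)=(\sum_ie^{nx_i})^{1/n}$. This function has $\partial_{ij}F\le0$ for $i\ne j$, and $\sum_j\partial_{ij}F=\partial_iF$. Interpolate linearly between two Gram matrices, and write $\Delta_{ij}$ for the squared distances. Gaussian integration by parts shows that the derivative of the expectation is $-\frac14\sum_{i\ne j}\dot\Delta_{ij}\,\mathbb E\,\partial_{ij}F$, which is nonnegative when all $\dot\Delta_{ij}\ge0$.

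It thus suffices to bound $\mathbb E\max e^{W_t-t/2}$, for a standard Brownian motion observed on a grid of mesh at most $\delta$ and length $b'=(1-2\theta-o(1))b$. Suppose that $W_t-t/2$ reaches $y+\theta$ before time $b'$. For small $\delta$, it then exceeds $y$ at the next grid time with probability at least $1-\theta$. Also, by Girsanov's formula,

$$e^y\,\mathbb P\Big(\sup_{t\le b'}(W_t-t/2)>y\Big)=\mathbb P\Big(\sup_{t\le b'}(W_t+t/2)>y\Big).$$

Integrating over $y$ gives the lower bound $(1-\theta)e^{-\theta}(b'/2-\theta)$.

(c) Use $\max(f,g)=f+g-\min(f,g)$ and $\min(\varphi_w,\varphi_{w'})\le\sqrt{\varphi_w\varphi_{w'}}$. For the last bound, split the integral along the hyperplane $e\cdot g=e\cdot w-d_1$. ∎

The next lemma is the main estimate.

**Lemma 6.** *W.h.p., every cavity lies within distance $(1+2\eta)d$ of a linear subspace of dimension at most $L$.*

*Proof.* **Discretization.** Take maximal $r$-separated nets of $\mathbb S$ and of $\{|v|\le1/d\}$. Call a net point $z$ *marked* if, for some net drift $v$,

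$$S(z,v)\ge e^{-(1-\eta/2)Nb\Lambda}. \tag{S5}$$

At the times in $\mathcal T$, changing $z$ and $v$ by at most $r$ amounts to a Cameron–Martin shift of squared norm at most $CNr^2\ell^5$. Hölder's inequality gives

$$S(z,v)\le S(z',v')^{1-\theta}e^{C'N\ell^{-15}}.$$

Hence every point of $U$ is within $2r$ of a marked point.

Let $n=\lfloor L/\ell^2\rfloor$. Call net points $z_1,\dots,z_n$ *spread* if they lie within $2L$ of $z_1$ and satisfy one of the following conditions:

* (A) their pairwise distances are at least $\ell$;
* (B) each $z_j$ is at distance at least $(1+\eta)d$ from the span of $z_1,\dots,z_{j-1}$.

Suppose that no spread sequence is entirely marked. A cavity of diameter at least $L$ would contain points at distances $0,2\ell,\dots,2(n-1)\ell$ from one of its points, and nearby marked points would satisfy (A). So all cavities have diameter below $L$.

For a given cavity, select marked points within $2r$ of it greedily, subject to (B). The selection stops before $n$ points. Their span is then within $(1+\eta)d+2r$ of every point of the cavity, as required.

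The number of spread sequences together with their drifts is at most

$$(3k/r)^N\,(CL/r)^{nN}\,(C/(rd))^{nN}=e^{(1+o(1))NL}.$$

It therefore suffices to prove, for fixed spread $z_j$ and fixed $v_j$, that

$$\mathbb P\big[\text{(S5) holds for every }(z_j,v_j)\big]\le e^{-(1+c')NL}. \tag{S6}$$

In case (B), let $e_1,\dots,e_n$ be the Gram–Schmidt vectors of the $z_j$.

**Dilute case.** Run $n_1=\lceil\ell^3\rceil$ independent paths from each $z_j$, with drift $v_j$, in order of increasing $j$. For a given path, let $\Pi$ project orthogonally to all the $z_j$, all the $v_j$, and the observed positions of all earlier paths. Its corank is bounded independently of $N$. Call the path *regular* if

$$|B_t|^2\le2b,\qquad|\Pi(B_t-B_{t'})|^2\ge(1-\theta)|t-t'|\qquad(t,t'\in\mathcal T\cup\{0\}).$$

Given the earlier paths, this fails with probability at most $e^{-c'N}$.

On a regular path, $\pi$ multiplies each observed position by $1+O(\sqrt b/k)$. The projected points $w_t$ therefore satisfy the hypothesis of Lemma 5(b). They lie within $4\sqrt b=o(\sqrt\ell)$ of $z_j$. Their squared distance from every point of an earlier path is at least $(1-2\theta)\sqrt b$.

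We now bound $O(w_t,A)$, where $A$ consists of the points of the earlier regular paths.

* At most $\ell^4$ points come from the same center. They contribute at most $\ell^4e^{-\sqrt b/10}$.
* At most $L\ell^2$ points come from earlier centers. In case (A) they contribute at most $L\ell^2e^{-\ell^2/10}$. In case (B), apply Lemma 5(c) with $e=e_j$, $d_1=\eta\tau/4$ and $d_2=(1+\eta/4)\tau$. Their contribution is at most $e^{-c'\ell}$.

The sum over $t\in\mathcal T$ is $o(1)$. So each regular path increases $V$ by at least $(1-C\theta)b/2$. Lemma 5(a), the inequality $a/2\ge\Lambda$, and successive conditioning give

$$\mathbb E\prod_jS(z_j,v_j)^{n_1}\le\Big(e^{-(1-C\theta)Nb\Lambda}+e^{-c'N}\Big)^{nn_1}.$$

The first term dominates because $b\Lambda=o(1)$. By Markov's inequality, the probability in (S6) is at most $e^{-\eta Nb\Lambda nn_1/4}$. Since $b\Lambda nn_1\ge c'L\ell^{1/3}$, this proves (S6).

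**Dense case.** Run one path from each $z_j$, and call it regular if $|B_b|\le1/\ell$. Its projected endpoint $w_j$ is then within $4/\ell$ of $z_j$. A path is irregular with probability at most $e^{-cN\ell^3}$. So at least half the paths are regular, except with probability $e^{-cNL\ell}$.

Let $V$ be the functional of the regular endpoints. In case (A), Lemma 5(c) gives $aV\ge an/4\ge2L$.

In case (B), define $\tau'$ by $\bar\Phi(\tau')=\ell/n$, so that $\tau'=\tau-O(\ln\ell/\tau)$. For regular $j$, the sets

$$\{g:\ e_j\cdot g>\tau'+4/\ell,\quad e_i\cdot g\le\tau'+4/\ell\text{ for all regular }i>j\}$$

are disjoint. Integrate $\varphi_{w_j}$ over the $j$th set and sum. For any $0\le d'\le(1+\eta/2)d$, this gives

$$V\ge\bar\Phi(\tau'-d')\sum_{0\le i<n/2}(1-\ell/n)^i\ge(1-o(1))\frac{\bar\Phi(\tau'-d')}{\bar\Phi(\tau')}\ge(1-o(1))\,e^{\tau'd'-d'^2/2}.$$

The last step uses the monotonicity of the Mills ratio.

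Choose $d'=d+\eta d(\tau-d)/(2\tau)$. Since $(\tau-d)^2\ge2\sqrt\ell\gg\ln\ell$, Eq. (S2) yields

$$\tau'd'-\frac{d'^2}2\ge\ln\frac La+\frac{\eta d(\tau-d)^2}{4\tau}-\frac{Cd\ln\ell}\tau\ge\ln\frac La+\frac{\eta d(\tau-d)^2}{8\tau}.$$

If $d\le\tau/2$, then $d(\tau-d)^2/\tau\ge d\tau/4\ge\varepsilon/4$. Otherwise this quantity is at least $\sqrt\ell$. In either case $aV\ge(1+c')L$.

Lemma 5(a) now gives $\mathbb E\prod_jS(z_j,v_j)\le e^{-(1+c')NL}$. Markov's inequality proves (S6), because $nb\Lambda=o(L)$. ∎

## Local lower bounds on the energy

**Lemma 7.** *Let $0\ne\phi\in H^1_0(\mathcal W)$.*

1. *If $\phi$ vanishes on $\mathcal B$, then $\mathcal E(\phi)\ge(1-\eta)\Lambda$.*
2. *If $\phi$ is supported within distance $\sqrt R$ of a subspace of dimension at most $L$, where $D/2\le R\le\ell^2$, then $\mathcal E(\phi)\ge(1-3\eta)/(8R)$.*
3. *If both hypotheses hold, then $\mathcal E(\phi)$ is at least the sum of the two bounds.*

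*Proof.* By the skew-product decomposition, $\pi(z+B_t)$ is the diffusion on $\mathbb S$ with generator $\Delta/2N$, run with the independent clock

$$\mathsf T_t=\int_0^tk^2|z+B_s|^{-2}ds .$$

The law of the clock does not depend on $z$. Since $|w|^{-2}$ is superharmonic for $N\ge4$, we have $\mathbb E\mathsf T_b\le b$.

Kill this process when it leaves $\mathcal W$. Its transition operator at time $b$ is the symmetric operator $\mathcal P=\mathbb E\,e^{\mathsf T_b\Delta_{\mathcal W}/2N}$, where $\Delta_{\mathcal W}$ is the Dirichlet Laplacian. Normalize $\phi$ and put $\Sigma=\{\phi\ne0\}$. For any positive weight $\omega$, Jensen's inequality and the Schur test give

$$e^{-Nb\mathcal E(\phi)}\le\int\phi\,\mathcal P\phi\le\sup_{z\in\Sigma}\frac{\mathcal P(\mathbf 1_\Sigma\,\omega)(z)}{\omega(z)}. \tag{S7}$$

With $\omega=1$ the ratio is at most $S(z,0)$, which proves the first claim.

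For the other claims, let $\Pi$ project orthogonally to the subspace, and take $\omega(w)=e^{-N|\Pi w|^2/4R}$. Paths with $|B_b|>\ell$ contribute at most $e^{-N}$ to the ratio in (S7). The remaining paths that end in $\Sigma$ satisfy

$$\omega(\pi(z+B_b))\le e^{N\ell/k}\,\omega(z+B_b).$$

Put $v=-\Pi z/(2R)$. Then $|v|^2\le1/(4R)\le1/D$, and

$$\frac{\omega(z+B_b)}{\omega(z)}=\exp\Big(Nv\cdot B_b-\frac{N|\Pi B_b|^2}{4R}\Big).$$

By the Cameron–Martin formula, the linear term adds the drift $v$ to the path, at the price of a factor $e^{Nb|v|^2/2}\le e^{Nb/8R}$. With or without drift, $|\Pi B_b|^2\ge(1-\eta)b$ except with probability $e^{-c'N}$. The ratio in (S7) is therefore at most

$$e^{N\ell/k}\,e^{Nb/8R}\Big[e^{-(1-\eta)Nb/4R}S(z,v)+e^{-c'N}\Big]+e^{-N}.$$

We have $\ell/k=o(b/R)$, while $b/R$ and $b\Lambda$ are $o(1)$. The bound $S\le1$ gives the second claim. The definition of $\mathcal B$ gives the third. ∎

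We turn energy bounds into bounds on weights by Agmon's argument [17].

**Lemma 8.** *Let $\mathcal O\subset\mathbb S$ be open. Suppose that every nonzero $\phi\in H^1_0(\mathcal W)$ vanishing outside $\mathcal O$ has $\mathcal E(\phi)\ge\mathcal E_0+2\beta^2$, with $\beta>0$. Then every ground state gives weight at most $(e^{\beta sN}-1)^{-2}$ to $\{\operatorname{dist}(\cdot,\mathbb S\setminus\mathcal O)\ge s\}$.*

*Proof.* For Lipschitz $g$, the eigenvalue equation gives

$$\int|\nabla(g\psi)|^2=2N^2\mathcal E_0\langle g^2\rangle+\langle|\nabla g|^2\rangle. \tag{S8}$$

Take $g=e^{\beta N\operatorname{dist}(\cdot,\mathbb S\setminus\mathcal O)}-1$. Then $4\langle g^2\rangle\le\langle(1+g)^2\rangle\le2+2\langle g^2\rangle$, so $\langle g^2\rangle\le1$. ∎

## A random field hidden in the disorder

Averaging over a random field is a standard way to bound a susceptibility. Here the field is supplied by the conformal group. Write $\bar z=\langle z\rangle$.

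**Lemma 9.** *For fixed $k,\alpha>0$, there is a random variable $\chi\ge0$ with $\mathbb E\chi=O(N^{-1/2})$ such that, whenever $\mathcal W\ne\emptyset$,*

$$\langle(z-\bar z)\cdot F\rangle^2\le\chi\,\langle|\nabla F|^2\rangle\qquad\text{for all Lipschitz }F:\mathbb S\to\mathbb R^N .$$

*Proof.* Constants in this proof may depend on $k$ and $\alpha$. Rescale to the unit sphere, $x=z/k$. For each coordinate $i$, put

$$m_i=\langle x_i\rangle,\qquad\chi_i=\sup_g\frac{\langle(x_i-m_i)g\rangle^2}{\langle|\nabla g|^2\rangle},$$

with $g$ Lipschitz and $0/0=0$. Both are set to zero if $\mathcal W$ is empty. By Cauchy–Schwarz, it suffices to bound $\mathbb E\sum_i\chi_i$.

Let $e_i$ be the $i$th coordinate vector. The Möbius map

$$\mathcal M_t(x)=\frac{x-x_ie_i+(x_i\cosh t+\sinh t)e_i}{\cosh t+x_i\sinh t}$$

has conformal factor $\Omega_t=(\cosh t+x_i\sinh t)^{-1}$, and $\ln\Omega_t^2\ge-2tx_i-t^2$.

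Let $\lambda(t)$ be the lowest Dirichlet eigenvalue on $\mathcal M_t\mathcal W$ of the conformal Laplacian $P=-\Delta+(N-1)(N-3)/4$. Put $J(t)=-\ln\lambda(t)$. The conformal covariance of $P$ gives

$$e^{J(t)}=\sup_{f\in H^1_0(\mathcal W)}\frac{\int\Omega_t^2f^2}{\int fPf}. \tag{S9}$$

Taking $f=\psi$ and using Jensen's inequality, we get $J(t)\ge J(0)-2tm_i-t^2$. Apply the same inequality to $\mathcal M_t\mathcal W$ with parameter $-t$, and write $m_i(t)$ for the ground-state mean in that domain. Together these give

$$0\le Z_t:=\frac{J(t)-J(0)+2tm_i+t^2}{t^2}\le2-2\,\frac{m_i(t)-m_i}t. \tag{S10}$$

Now take $f=(1+tg)\psi$ in (S9), with $\langle g\rangle=0$. By (S8) and Jensen's inequality,

$$\liminf_{t\to0}Z_t\ge-4\langle x_ig\rangle-\langle|\nabla g|^2\rangle/\lambda(0).$$

Optimizing over $g$ yields $\liminf Z_t\ge4\lambda(0)\chi_i\ge(N-1)(N-3)\chi_i$.

The map $\mathcal M_t$ is a Lorentz boost of $(1,x)$. Hence $\mathcal M_t\mathcal W$ is the allowed set for the vectors $k\mathcal M_t(\xi^\mu/k)$, provided that all their denominators are positive. At fixed $N$, this proviso fails with probability smaller than any power of $t$.

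The generator of this transformation of the disorder is $\dot\xi=ke_i-\xi_i\xi/k$. The transformed Gaussian density is differentiable in $L^1$ at $t=0$, with logarithmic derivative

$$\Xi_i=\sum_\mu\xi^\mu_i\Big(k+\frac{N+1-|\xi^\mu|^2}k\Big).$$

The summands are independent and centered, with variance $O(N)$. Thus $\mathbb E\Xi_i^2=O(N^2)$. Since $m_i$ is bounded, $\mathbb E[m_i(t)-m_i]=t\,\mathbb E[m_i\Xi_i]+o(t)$.

Apply Fatou's lemma to (S10), sum over $i$, and use $\sum_im_i^2\le1$. We obtain

$$(N-1)(N-3)\,\mathbb E\sum_i\chi_i\le2N+2\Big(\sum_i\mathbb E\Xi_i^2\Big)^{1/2}=O(N^{3/2}).\qquad∎$$

## Proofs of the theorems

Put $\mathcal E_*=\min\{a/2,1/(8D)\}=\min\{\Lambda,1/(8D)\}$. Let $\zeta$ equal $1$ for $\rho\le r/3$ and $0$ for $\rho\ge2r/3$, and be linear in $\rho$ in between. Its Lipschitz constant does not depend on $N$.

**Theorem 1.** Lemmas 2 and 4 give

$$\mathcal E_0\le(1+C\eta)\mathcal E_*. \tag{S11}$$

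For the lower bound, split $\psi$ into $\cos(\pi\zeta/2)\psi$ and the restrictions of $\sin(\pi\zeta/2)\psi$ to the individual cavities. By (S8), the weighted average of their energies is $\mathcal E_0+O(r^{-2}N^{-2})$. Lemma 7(1) applies to the first piece. Lemmas 6 and 7(2) apply to the others. Hence $\mathcal E_0\ge(1-C\eta)\mathcal E_*$.

At temperature $T=1/\beta$, let $Z(\beta)$ be the partition function. Without walls, the spherical harmonics of degree $j$ have energy at least $j/4$ and multiplicity at most $\binom{N+j-1}j$. So $Z(\eta\beta)\le(1-e^{-\eta\beta/4})^{-N}$. By the convexity of $\ln Z$, the internal energy lies between $E_0$ and

$$2T\ln\frac{Z(\beta/2)}{Z(\beta)}\le(1+2\eta)E_0+2T\ln Z(\eta\beta).$$

The last term is at most $C(T,\eta)N$. It is of lower order because $k^2\mathcal E_*\to\infty$. ∎

**Theorem 2.** In the present variables $Q=|z-\bar z|^2/D$. A set $\{Q<s\}$ lies within distance $\sqrt{sD}$ of $\mathbb R\bar z$, so Lemma 7 applies to it. We show that three sets are negligible.

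* On $\mathcal O=\{Q<1-\varepsilon/2\}$, the bound of Lemma 7(2) exceeds (S11). By Lemma 8, the set $\{Q\le1-\varepsilon\}$ is negligible.

* On $\mathcal O=\{\rho>0,\ Q<2/\varepsilon\}$, Lemma 7(3) gives energy at least $(1-\eta)\Lambda+(1-3\eta)\varepsilon/(16D)$. This exceeds (S11), because $\mathcal E_*\le\Lambda\le1/D$ and $\eta\ll\varepsilon$. So $\{\rho\ge r/3,\ Q\le1/\varepsilon\}$ is negligible.

* On the $j$th cavity, let $P_j$ project onto the span of $\bar z$ and the subspace of Lemma 6. Set $F=\zeta P_j(z-\bar z)$ there, and $F=0$ outside $U$. Then $|\nabla F|^2\le C(L+k^2/r^2)$, independently of $N$. Lemma 9 shows that $\langle\zeta|P_j(z-\bar z)|^2\rangle\to0$ in probability. On each cavity,
$$|z-\bar z|^2\le|P_j(z-\bar z)|^2+(1+2\eta)^2D .$$
So $\{\rho\le r/3,\ Q>1+\varepsilon\}$ is negligible.

These three facts prove part 1.

If $a\le(1-\varepsilon)a_*$, then $\mathcal E_*\le(1-\varepsilon)/(8D)$. Lemmas 6, 7(2) and 8, with $\mathcal O=U$, show that $\{\rho\le2r/3\}$ is negligible. The second fact then gives part 2.

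If $a\ge(1+\varepsilon)a_*$, then $\Lambda\ge(1+\varepsilon)\mathcal E_*$. Lemmas 7(1) and 8, with $\mathcal O=\{\rho>0\}$, show that $\{\rho\ge r/3\}$ is negligible. The first and third facts then give part 3. ∎

**Theorem 3.** Let $k_1=k+\varepsilon/k$ and $k_2=k-\varepsilon/k$. By (S1), the corresponding values of $a$ are $(e^{-\varepsilon}+o(1))a_*$ and $(e^{\varepsilon}+o(1))a_*$. We use the preceding results with $\varepsilon/2$ in place of $\varepsilon$.

Define $\mathbb S,\mathcal B,\rho,\zeta,\Lambda$ and $D$ once, at $k_1$. Changing the length unit from one endpoint to the other introduces only factors $1+o(1)$. For $k'\in[k_2,k_1]$ the allowed set is contained in the one at $k_1$, so Lemma 7 remains valid. By domain monotonicity and Lemma 4 at $k_2$,

$$\mathcal E_0(k')\le(1+C\eta)/(8D)$$

throughout the interval.

By Lemmas 6 and 7(3), functions vanishing outside $\{0<\rho<r\}$ have energy at least $(1-C\eta)(1+e^{-\varepsilon})/(8D)$. By Lemma 8, every ground state at every $k'$ therefore satisfies

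$$\langle\mathbf 1_{r/3\le\rho\le2r/3}\rangle\le e^{-c(k,\varepsilon)N}. \tag{S12}$$

At $k_1$, the proof of Theorem 2(2) gives $\langle\zeta\rangle\to0$. At $k_2$, Theorem 2(3) shows that $\{Q>2\}$ is negligible. Functions vanishing outside $\{\rho>0,\ Q<3\}$ have energy at least $(1-C\eta)(e^{-\varepsilon}+1/3)/(8D)$. Lemma 8 then gives $\langle\zeta\rangle\to1$ at $k_2$.

At fixed $N$, the lowest eigenvalue is continuous in $k'$, and limits of ground states are ground states. Indeed, compactly supported functions are dense in $H^1_0(\mathcal W)$, which gives upper semicontinuity. This space also consists exactly of the $H^1$ functions that vanish almost everywhere on each of the finitely many forbidden caps. Rellich's theorem then gives lower semicontinuity and the claim about limits.

Consider the set of $k'$ that admit a ground state with $\langle\zeta\rangle\ge1/2$, and the set that admit one with $\langle\zeta\rangle\le1/2$. Both are closed and w.h.p. nonempty, and they cover the interval. They therefore have a common point.

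At that point, either the ground state is degenerate and the gap is zero, or $\langle\zeta\rangle=1/2$. In the latter case $(\zeta-1/2)\psi$ is orthogonal to $\psi$, and by (S12) its squared norm is at least $1/5$. By (S8) and (S12), its energy exceeds $E_0$ by an exponentially small amount. The variational principle gives (9). ∎
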